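# Limits of Influence-Based Data Cleansing for GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data cleansing aims to improve a generative adversarial network (GAN) by deleting training instances whose estimated influence on an evaluation metric is harmful. Existing theory bounds the error of each estimate, but does not say how much the metric can be improved. We study this question for an idealized kernel GAN with an unrestricted generator and a discriminator of Sobolev smoothness $s>d/2$. It is trained on $N$ i.i.d. instances from a density on $[0,1]^d$ with values in $[1/2,3/2]$. The metric is the squared maximum mean discrepancy to the population, which is of order $1/N$ before cleansing.

First, we determine the minimax error of cleansing, up to constants, for every removal budget $m\le N/2$ and every worst-case influence error $\varepsilon\ge N^{-2}$. At $\varepsilon=N^{-2}$, the order that existing guarantees provide, the best rate is $N^{-(6s-2d)/(4s-d)}$, however often the model is retrained. An exchange algorithm attains it. Second, we consider the usual rule of deleting the top-ranked instances, with uniform data and scores that are exact up to independent Laplace noise of arbitrarily small polynomial scale. For $R$ up to a small power of $N$, any $R$ rounds of this rule that never exceed the initial error leave an error of order at least $N^{-1}R^{1-2s/d}$.

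## I. Introduction

Influence estimation predicts the effect of deleting a training instance without retraining [3], [4]. Terashita, Ohashi, and Hara [1], extending [2], developed it for GANs. They estimate each instance's influence on an evaluation metric, delete the most harmful instances, and retrain. This improves the metric even on datasets with no added corruption, where the deleted instances tend to lie in oversampled regions.

Their theorems concern the deletion of one instance. Two questions about cleansing itself remain. (i) How much improvement can estimates of a given accuracy support, if they are used in the best possible way? (ii) How much of it is obtained by ranking and deleting? Work on thinning random samples [7]–[12] shows that very good subsets exist, but it assumes direct access to the target distribution or to a target sample.

We address both questions in a model where training is solved exactly, so that no obstruction can be blamed on optimization. Let $\beta=2s/d-1>0$. We prove the following.

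- **A sharp accuracy barrier.** Consider procedures that know the population only through the training sample and influence estimates with worst-case error $\varepsilon\ge N^{-2}$. With at most $m\le N/2$ deletions, the minimax error is of order
$$N^{-1}\Big(1+\min\big\{m^2/N,\ (N^3\varepsilon^2)^{-1/(2\beta+1)}\big\}\Big)^{-\beta}.$$
- **A ranking barrier.** For uniform data, a single round of ranking and deleting, as in [1], gains at most a constant factor even with exact influences. With slightly noisy scores, $R\le N^{\theta_0}$ rounds that never exceed the initial error gain at most a factor $O(R^\beta)$, where $\theta_0>0$ depends on $d$ and $s$. This holds even if the numbers of deletions are chosen in hindsight.

## Notation

We write $[N]=\{1,\dots,N\}$ and $\mu(\psi)=\int\psi\,d\mu$. The volume of a cube $Q$ is $|Q|$. The dimension $d\ge1$ and the real number $s>d/2$ are fixed, and
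$$\beta=2s/d-1,\qquad \nu=s-d/2.$$
Positive constants $c,C$, and those implied by $\asymp$, depend only on $d$ and $s$ unless stated otherwise.

## II. Preliminaries

### A. The GAN and Its Evaluation Metric

Let $\mathcal P$ be the set of distributions on $[0,1]^d$ with density in $[1/2,3/2]$. The instances $x_1,\dots,x_N$ are i.i.d. from some $P\in\mathcal P$. For $S\subseteq[N]$, put
$$P_S=\frac1{|S|}\sum_{j\in S}\delta_{x_j},\qquad \xi_S=\sum_{j\in S}(\delta_{x_j}-P).$$

The discriminator ranges over $\mathcal H=H^s(\mathbb R^d)$, with squared norm proportional to $\int(1+|\omega|^2)^s|\hat\psi(\omega)|^2d\omega$. Its reproducing kernel is the Matérn kernel $k(x-y)$, normalized by $k(0)=1$. For a signed measure $\mu$, let
$$\|\mu\|=\sup_{\|\psi\|_{\mathcal H}\le1}\mu(\psi),\qquad\text{so that}\qquad \|\mu\|^2=\mu(k*\mu).$$

Training on $S$ solves the maximum mean discrepancy game [15]
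$$\min_G\max_{\psi\in\mathcal H}\ P_S(\psi)-G(\psi)-\tfrac12\|\psi\|_{\mathcal H}^2$$
over all distributions $G$. This is a nonparametric version of the objective in [1] with Wasserstein losses and no generator penalty. We renormalize the data term after a deletion. The solution is $G=P_S$, and we evaluate it by
$$E(S)=\|P_S-P\|^2 .$$
Without cleansing, $\mathbb E\,E([N])=(1-\|P\|^2)/N$.

### B. Influence on the Metric

**Definition 1.** The influence of instance $j\in[N]$ at $S$ is $\Delta_j(S)=E(S\setminus\{j\})-E(S\cup\{j\})$. The instance is *harmful* if this number is negative.

The estimators of [1] target the first-order effect of changing an instance's weight. Here that effect is
$$\Delta^{\rm lin}_j(S)=-\frac{2}{|S|}\big(f_S(x_j)-P_S(f_S)\big),\qquad f_S=k*(P_S-P).$$
Deleting $j$ changes $P_S$ by $-(\delta_{x_j}-P_S)/(|S|-1)$, and adding it changes $P_S$ by $(\delta_{x_j}-P_S)/(|S|+1)$. Expanding the square gives, for $|S|\ge N/2$,
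$$|\Delta_j(S)-\Delta_j^{\rm lin}(S)|\le CN^{-2}.\tag{1}$$

The same order appears in [1, Corollary 2 and Theorem 2]. In the notation of that paper, the terms that persist for long training are
$$\frac{\eta^2L_fL_{f'}}{(1-\sigma_{\mathcal B})^2}+\frac{\eta^3L_f^2L_{\boldsymbol J}}{(1-\sigma_{\mathcal B})^3}.$$
For a fixed model, $L_f$ and $L_{f'}$ are of order $1/N$. A smaller learning rate $\eta$ does not remove these terms, because $1-\sigma_{\mathcal B}\le\eta\|\boldsymbol J\|$. We therefore study accuracies $\varepsilon\ge N^{-2}$.

## III. Limits Set by the Estimation Error

This section answers question (i). Section III-A defines the procedures, Section III-B gives an algorithm, and Section III-C shows that it is optimal.

### A. Cleansing Procedures

**Definition 2.** A cleansing procedure sees $x_1,\dots,x_N$ but not $P$, and may be randomized. In each of any finite number of rounds, it names a set $S$ with $|S|\ge N/2$ and receives numbers satisfying
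$$|\widehat\Delta_j-\Delta_j(S)|\le\varepsilon\qquad\text{for all }j\in[N].$$
It outputs a set $\widehat S$ with $|\widehat S|\ge N-m$. The minimax error $\mathcal M(N,m,\varepsilon)$ is the infimum over procedures of the supremum of $\mathbb E\,E(\widehat S)$ over $P\in\mathcal P$ and all valid answering rules.

### B. Algorithm

Algorithm 1 keeps the number of deleted instances fixed and allows earlier deletions to be undone.

> **Algorithm 1: Exchange cleansing with $m_0$ deletions**
>
> 1. Start from any $S$ with $|S|=N-m_0$.
> 2. Repeat $\lceil 2m_0\ln N\rceil$ times:
>    - Obtain the estimates at $S$.
>    - Choose $j\in S$ minimizing $\widehat\Delta_j$ and $i\notin S$ maximizing $\widehat\Delta_i$.
>    - If $\widehat\Delta_j<\widehat\Delta_i$, delete $j$ and restore $i$.
> 3. Return $S$.

### C. Minimax Error

Define
$$K_\varepsilon=(N^3\varepsilon^2)^{-1/(2\beta+1)},\qquad K_*=\min\{m^2/N,\ K_\varepsilon\}.$$

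**Theorem 1.** *For all sufficiently large $N$, all $0\le m\le N/2$, and all $\varepsilon\ge N^{-2}$,*
$$\mathcal M(N,m,\varepsilon)\asymp N^{-1}(1+K_*)^{-\beta}.$$
*The upper bound is attained by Algorithm 1 with $m_0=\lfloor\sqrt{NK_*}\rfloor$ if $K_*>1$, and by deleting nothing otherwise. The lower bound still holds if the procedure outputs a list of at most $\exp(K_\varepsilon/128)$ sets and is charged only for the best one.*

Thus cleansing improves the rate exactly when $m\gg\sqrt N$ and $\varepsilon\ll N^{-3/2}$. The statement about lists allows a final selection by the exact metric, for example among different removal rates.

**Corollary 1.** *For $\varepsilon=N^{-2}$ and $N^{2s/(4s-d)}\le m\le N/2$,*
$$\mathcal M(N,m,\varepsilon)\asymp N^{-(6s-2d)/(4s-d)}.$$

The exponent is below $3/2$ for every $s$. For $d=s=1$, the rate is $N^{-4/3}$, and deletions beyond $N^{2/3}$ bring no further gain in rate.

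Better subsets do exist in this case. Deleting a small fixed fraction of the sample can reduce the Kolmogorov–Smirnov distance to $O(\ln N/N)$ with high probability [8]. Integration by parts then gives $E=O(\ln^2N/N^2)$. An accuracy guarantee of $N^{-2}$ is too weak to find these subsets.

## IV. Limits Set by Ranking

This section answers question (ii). Its lower bound does not rely on adversarial estimation errors.

### A. Rank-and-Remove

A *schedule* is a sequence of nonnegative integers $m_1,\dots,m_R$ with sum at most $N/2$. Start from $S_0=[N]$. Round $t$ scores each $j\in S_{t-1}$ by
$$\Delta_j(S_{t-1})+N^{-a}\zeta_{t,j}$$
and deletes the $m_t$ instances with the lowest scores, leaving $S_t$. The $\zeta_{t,j}$ are independent standard Laplace variables. The exponent $a\ge2$ is fixed and may be arbitrarily large.

We call the schedule *admissible* if $E(S_t)\le E(S_0)$ for every $t$. For example, choosing each $m_t$ to minimize the metric gives an admissible schedule. The method of [1] corresponds to $R=1$.

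### B. Lower Bound

**Theorem 2.** *Let $P$ be uniform. There is $\theta_0=\theta_0(d,s)>0$ with the following property. For every $a\ge2$ and $\delta>0$, there is $c_\delta>0$ such that, for all sufficiently large $N$ and each $1\le R\le N^{\theta_0}$, with probability at least $1-\delta$, all admissible schedules satisfy*
$$E(S_R)\ge c_\delta\,N^{-1}R^{-\beta}.$$
*The same holds with $\Delta^{\rm lin}_j$ in place of $\Delta_j$. For $R=1$, admissibility is unnecessary, and the noise may be replaced by arbitrary errors of size at most $N^{-2}$, including zero.*

In particular, a more accurate estimator cannot improve the rate of the one-round rule. Under the hypotheses of the theorem, any polynomial gain requires polynomially many retrainings.

### C. Role of Ties

The scores are values of one continuous function on the data space. Deleting everything above a level that is well below its maximum creates a hole and worsens the metric. An admissible round can therefore delete only instances whose scores are nearly tied with the best.

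The proof shows that each additional tie at a previously untouched location has probability at most $N^{-c}$. There are at most $N^R$ schedules, so choosing among them can arrange only $O(R)$ such ties in total. All deletions then lie near $O(R)$ points or near the boundary, and the sampling error survives elsewhere. The main difficulty is that the kernel is nonlocal, so every past deletion depends on every instance. We handle it by resampling instances in a way that preserves their local moments.

## V. Related Work

### A. Influence-Based Selection

The bounds in [1] control individual influence estimates. Hu et al. [5] and Huang et al. [6] give regression examples in which ranking by individual influence misses the most influential subset, and [5] studies adaptive re-ranking as a remedy. Theorem 2 gives a quantitative obstruction on i.i.d. data that persists under polynomially many re-rankings.

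### B. Improving a Random Sample

Ma et al. [7] show that a teacher who knows the population can improve certain parametric learners by selecting a subset. Thinning also reduces the discrepancy and integration error of random points [8], [10]–[12]. These methods see their target directly. Theorem 1 determines the loss when the target is seen only through approximate influences.

The budget part of our lower bound adapts the cell-counting argument of Smirnov and Vershynin [9]. Lemma 3 uses local polynomial reproduction, as in weighted quadrature on random points [13]; see [14] for recent results with positive weights.

### C. Proof Techniques

Definition 2 is modeled on statistical queries [16], and the accuracy lower bound uses Assouad's hypercube construction [17]. Algorithm 1 is an exchange method [18], analyzed by a conditional-gradient argument as in [19]. Theorem 2 combines the antichain argument of Erdős [20], a Bernoulli decomposition in the spirit of [21], and the likelihood-ratio property of Laplace noise [22].

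## VI. Current Limitations and Future Directions

Our generator is unrestricted and our metric uses the population. We make no claim about a particular neural GAN or about FID.

Theorem 1 describes what a worst-case accuracy guarantee supports. An estimator with structured errors, or a procedure that inspects validation data directly, may do better. For $R>1$, the proof of Theorem 2 needs both noise and admissibility. We do not know whether either can be dropped, or whether rank-and-remove attains the exponent $\beta$.

## VII. Conclusion

For an idealized kernel GAN, we determined the best error that cleansing can reach with a given budget and a worst-case influence accuracy $\varepsilon\ge N^{-2}$. Exchanging instances attains this error. For uniform data, one round of ranking and deleting gains only a constant factor, even with exact influences.

## Appendix: Theoretical Results

### A. Proof of Theorem 1

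We first prove three lemmas. Fix a nonzero $b_0\in C_c^\infty((0,1)^d)$ and an integer $r$ with $2r\ge2s+d+1$. Let $b$ be the $r$-fold Laplacian of $b_0$, scaled so that $|b|\le1$. Then $b\ne0$ and $\int b=0$.

Divide $[0,1]^d$ into $K=g^d$ equal cubes. For a cube $Q$ with lower corner $x_Q$, put $b_Q(x)=b(g(x-x_Q))$.

**Lemma 1.** *For every finite signed measure $\mu$ and all signs $\sigma_Q$,*
$$\|\mu\|^2\ge cK^{-\beta}\sum_Q\mu(b_Q)^2,\qquad \Big\|k*\sum_Q\sigma_Qb_Q\Big\|_\infty\le CK^{-\beta-1}.$$

*Proof.* The supports are disjoint, so $\|\sum_Q t_Qb_Q\|_{H^l}^2\le Cg^{2l-d}\sum_Q t_Q^2$ for $l=0$ and $l=\lceil s\rceil$. Hölder's inequality in the Fourier domain extends this to $l=s$, where $g^{2s-d}=K^\beta$. Taking $t_Q=\mu(b_Q)$ proves the first claim.

By scaling, $(k*b_Q)(x)=g^{-2s}w(g(x-x_Q))$, where
$$\hat w(\omega)=C(g^{-2}+|\omega|^2)^{-s}\,\hat b(\omega).$$
Derivatives of order $l$ of the middle factor are $O(|\omega|^{-2s-l})$, uniformly in $g$. The Schwartz function $\hat b$ vanishes to order $2r$ at zero. Hence the derivatives of $\hat w$ up to order $d+1$ are uniformly bounded in $L^1$, and $|w(z)|\le C(1+|z|)^{-d-1}$. Summing over $Q$ proves the second claim. ∎

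**Lemma 2.** *Let $P$ be uniform. For every $\delta>0$ there is $\tau>0$ such that, if $K\le\tau^2N$, the following holds with probability at least $1-\delta$. Every nonempty $S$ that omits at most $\frac\tau2\sqrt{N/K}$ instances from each of at least $K/2$ cubes satisfies*
$$E(S)\ge c\tau^2N^{-1}K^{-\beta}.$$

*Proof.* The sum $\xi_{[N]}(b_Q)$ is centered and has variance $N\|b\|_2^2/K$. By the Berry–Esseen theorem,
$$\Pr\big(|\xi_{[N]}(b_Q)|<\tau\sqrt{N/K}\big)\le C\big(\tau+\sqrt{K/N}\big)\le2C\tau .$$
For small $\tau$, Markov's inequality shows that, with probability at least $1-\delta$, this event occurs in at most $K/4$ cubes. Since $P(b_Q)=0$ and $|b_Q|\le1$, at least $K/4$ cubes then satisfy $|\xi_S(b_Q)|\ge\frac\tau2\sqrt{N/K}$. Apply Lemma 1 and $E(S)\ge\|\xi_S\|^2/N^2$. ∎

The next lemma supplies a fractional cleansing against which we compare Algorithm 1.

**Lemma 3.** *Let $P\in\mathcal P$, let $\sqrt N/2\le m_0\le N/2$, and put $K_0=m_0^2/N$. There are sample-dependent weights $v_j\in[0,1]$ with $\sum_jv_j=N-m_0$ and*
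$$\mathbb E\Big\|\sum_jv_j\delta_{x_j}-(N-m_0)P\Big\|^2\le CNK_0^{-\beta}.$$

*Proof.* Put $\lambda=m_0/N$ and $\xi=\xi_{[N]}$. Call a dyadic cube $Q$ *good* if its instances admit weights with $|v_j-(1-\lambda)|\le\lambda$ such that
$$\mu_Q=\sum_{x_j\in Q}v_j\delta_{x_j}-(1-\lambda)NP|_Q$$
annihilates all polynomials of degree at most $\lceil s\rceil$. Such weights lie in $[0,1]$.

Let $e(x)$ be a vector listing a basis of these polynomials that is orthonormal under $P(\cdot\mid Q)$. The density bounds give $|e|\le C$ on $Q$. Set
$$A=\frac{\sum_{x_j\in Q}e(x_j)e(x_j)^\top}{NP(Q)},\qquad z=\frac{\xi(e\mathbf 1_Q)}{NP(Q)}.$$
If $A\succeq I/2$ and $|z|\le c\lambda$, the weights $v_j=(1-\lambda)(1-e(x_j)^\top A^{-1}z)$ show that $Q$ is good. Bernstein's inequality, applied to each entry, gives
$$\Pr(Q\text{ is not good})\le Ce^{-c\lambda^2N|Q|}=Ce^{-cK_0|Q|}.$$

If the unit cube is not good, take $v_j=1-\lambda$ for all $j$. Otherwise, start from the unit cube and keep splitting any cube of volume greater than $1/K_0$ whose children are all good. This partitions the unit cube into good *cells*, and we use their weights. In both cases the weights sum to $N-m_0$. Every cell has volume at least $c/K_0$, and
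$$\Pr(Q\text{ is a cell})\le Ce^{-cK_0|Q|}.\tag{2}$$
Indeed, a cell of volume greater than $1/K_0$ has a child that is not good. For smaller cubes the bound is trivial.

Let $N_Q$ be the number of instances in $Q$. Let $Z_Q$ be the norm of $\xi|_Q$, after rescaling $Q$ to the unit cube, in the dual of $H^s((0,1)^d)$. It is the norm of a sum of $N$ independent, centered, bounded Hilbert-space vectors with second moments at most $C|Q|$. Since $N|Q|\ge c$, expanding the fourth powers gives
$$\mathbb EZ_Q^4\le C(N|Q|)^2,\qquad \mathbb EN_Q^4\le C(N|Q|)^4.\tag{3}$$

The Bramble–Hilbert lemma, including its fractional version [23], states that every $\psi\in H^s((0,1)^d)$ is within $C|\psi|_{H^s}$, in $H^s$ norm, of a polynomial of degree less than $s$. Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. The measure $\mu_Q$ annihilates that polynomial and differs from $(1-\lambda)\xi|_Q$ by at most $\lambda N_Q$ in total variation. Rescaling and the embedding $H^s\subset L^\infty$ give
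$$|\mu_Q(\psi)|\le C(Z_Q+\lambda N_Q)\,|Q|^{\beta/2}\,|\psi|_{H^s(Q)}.$$
The cells are disjoint, so $\sum_Q|\psi|_{H^s(Q)}^2\le C\|\psi\|_{\mathcal H}^2$. Therefore
$$\Big\|\sum_{\text{cells}}\mu_Q\Big\|^2\le C\sum_{\text{cells}}(Z_Q+\lambda N_Q)^2|Q|^\beta .$$

Group the dyadic cubes by $y=K_0|Q|$, which ranges over a geometric sequence. By (2), (3), and Cauchy–Schwarz, the expectation of the right side is at most
$$C\sum_y\frac{K_0}{y}\cdot\frac N{K_0}(y+y^2)\Big(\frac y{K_0}\Big)^\beta e^{-cy}\le CNK_0^{-\beta}.$$
The event that the unit cube is not good contributes at most $CNe^{-cK_0}$, by the same fourth-moment argument. ∎

**Proof of Theorem 1.** Note that $K_\varepsilon\le N^{1/(2\beta+1)}=o(N)$.

*Upper bound.* If $K_*\le1$, deleting nothing gives expected error at most $1/N$. Otherwise let $n=N-m_0$, take the weights of Lemma 3, and put
$$P_v=\frac1n\sum_jv_j\delta_{x_j},\qquad E_v=\|P_v-P\|^2.$$
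For the current set $S$, define
$$\Gamma=\max\Big\{0,\ \max_{j\in S}f_S(x_j)-\min_{i\notin S}f_S(x_i)\Big\}.$$
We have $\sum_{j\in S}(1-v_j)=\sum_{i\notin S}v_i\le m_0$. Convexity of the squared norm then gives
$$E(S)-E_v\le2(P_S-P_v)(f_S)\le 2m_0\Gamma/n .$$

Exchanging $j$ for $i$ changes $E$ by exactly $\Delta^{\rm lin}_j-\Delta^{\rm lin}_i+\|\delta_{x_i}-\delta_{x_j}\|^2/n^2$. By (1) and $\varepsilon\ge N^{-2}$, one iteration therefore changes $E$ by at most
$$\min\{0,\widehat\Delta_j-\widehat\Delta_i\}+C\varepsilon\le-2\Gamma/n+C'\varepsilon .$$
The next set $S'$ satisfies
$$E(S')-E_v\le(1-1/m_0)(E(S)-E_v)+C'\varepsilon.$$
Initially $E\le4$, so the output has $E(\widehat S)\le E_v+4N^{-2}+C'm_0\varepsilon$. Finally, $N^{-2}\le m_0\varepsilon\le N^{-1}K_*^{-\beta}$, and Lemma 3 gives $\mathbb EE_v\le CN^{-1}K_*^{-\beta}$.

*Lower bound when $m^2/N\le K_\varepsilon$.* Let $P$ be uniform and take $\delta=1/2$ in Lemma 2. Choose $K=g^d\asymp1+m^2/N$ large enough that $m\le\frac\tau4\sqrt{NK}$. Whatever $m$ or fewer instances are deleted, at least half of the cubes lose at most $2m/K\le\frac\tau2\sqrt{N/K}$ of them. Lemma 2 gives the bound for all possible outputs simultaneously.

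*Lower bound when $K_\varepsilon<m^2/N$.* Let $K$ be the least $d$-th power of an integer with $K\ge\max\{1,K_\varepsilon\}$. Put $\alpha=c_0\sqrt{K/N}$, with $c_0$ a small constant. Draw independent uniform signs $\sigma_Q$, and let $P^\sigma\in\mathcal P$ have density $1+\alpha\sum_Q\sigma_Qb_Q$. Let $P^0$ be uniform.

Answer every query with the influences computed for the target $P^0$. To see that these answers are valid, put $w_\sigma=k*(P^\sigma-P^0)$. The metrics for the two targets differ by $-2P_S(w_\sigma)$ plus a term independent of $S$. By Lemma 1, their influences differ by at most
$$\frac{8\|w_\sigma\|_\infty}{N}\le Cc_0N^{-3/2}K^{-\beta-1/2}\le\varepsilon .$$
With these answers, the output depends on $\sigma$ only through the sample.

Given the sample, the signs are independent, with log-odds
$$\Lambda_Q=\sum_j\ln\frac{1+\alpha b_Q(x_j)}{1-\alpha b_Q(x_j)}.$$
Given $\sigma$, each summand has mean and variance $O(\alpha^2/K)$, because $\int b_Q=0$. Thus $\mathbb E|\Lambda_Q|\le1/4$ for small $c_0$. By Markov's inequality, with probability at least $1/2$, at least $K/2$ cubes have $|\Lambda_Q|\le1$.

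Condition on such a sample and on the procedure's randomness, and fix one output $\widehat S$. In these cubes, the events $\sigma_QP_{\widehat S}(b_Q)\le0$ are independent and have probability at least $1/(1+e)>1/4$. By Hoeffding's inequality, at least $K/16$ of them occur, except with probability $e^{-K/64}$. This holds for every set in the list with probability at least $1-e^{-K/128}\ge c$.

In each such cube, $|(P_{\widehat S}-P^\sigma)(b_Q)|\ge\alpha\|b\|_2^2/K$. Lemma 1 yields
$$E(\widehat S)\ge cK^{-\beta}\alpha^2/K\ge c'N^{-1}K^{-\beta}.$$
Averaging over $\sigma$ completes the proof. ∎

### B. Proof of Theorem 2

The Matérn kernel is a constant multiple of $|x|^\nu\mathsf K_\nu(|x|)$, where $\mathsf K_\nu$ is the modified Bessel function. Its series expansion [24] gives
$$k(x)=A_0(|x|^2)+\phi(x)A_1(|x|^2).$$
Here $A_0,A_1$ are entire and $A_1(0)=1$. The function $\phi$ is a nonzero multiple of $|x|^{2\nu}$ if $\nu$ is not an integer, and of $|x|^{2\nu}\ln|x|$ if it is. In both cases $\phi$ is even and continuous, and is smooth except at zero.

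On bounded sets, it follows that
$$1-k(x)\le C|x|^{\min\{2\nu,1\}},\qquad |\nabla^lk(x)|\le C_l|x|^{-l}.\tag{4}$$
It also follows that, uniformly for bounded $z$ as $h\to0$,
$$k(hz)=\pi_h(z)+h^{2\nu}\big(\phi(z)+o(1)\big),\tag{5}$$
where $\pi_h$ is a polynomial of degree at most $2\nu$.

The next lemma extracts from uniform points a fair coin that does not affect their low-order moments.

**Lemma 4.** *For every integer $q\ge1$, there are an integer $p$, a number $\eta>0$, and jointly distributed random $p$-tuples $\boldsymbol z^+,\boldsymbol z^-$ of points in $[-\frac12,\frac12]^d$ with these properties.*

1. *For an independent fair sign $\omega$, the tuple $\boldsymbol z^\omega$ consists of independent uniform points.*
2. *Outside an event of positive probability, which we call* active*, $\boldsymbol z^+=\boldsymbol z^-$.*
3. *On the active event, $\mu=\sum_l(\delta_{z_l^+}-\delta_{z_l^-})$ annihilates polynomials of degree at most $q$, and $\mu(\phi)=\eta$.*

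*Proof.* Let $F$ list the nonconstant monomials of degree at most $q$, followed by $\phi$, and let $p$ be its length. The partial derivatives of $F$ at nonzero interior points of the cube span $\mathbb R^p$. Otherwise a nontrivial combination of its components would be constant on the cube. This is impossible, because $\phi$ is not smooth at zero and the monomials are linearly independent.

Hence $\Sigma(\boldsymbol z)=\sum_{l=1}^pF(z_l)$ is a submersion at some tuple. For a uniform tuple, the law of $\Sigma$ is therefore a mixture with one component uniform on a box $W\times[w,w+2\eta]$.

Declare that component active. On it, draw $\Sigma^-$ uniformly from $W\times[w,w+\eta]$, and obtain $\Sigma^+$ by adding $\eta$ to the last coordinate. Draw $\boldsymbol z^\pm$ from the conditional law of a uniform tuple given $\Sigma=\Sigma^\pm$. On the other component, draw $\Sigma$ from that component, draw one tuple from the conditional law, and use it for both signs. Then $\Sigma(\boldsymbol z^\omega)$ has the original law, and hence so does $\boldsymbol z^\omega$. ∎

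**Proof of Theorem 2.** Set
$$\kappa=\frac{\min\{\nu,1/2\}}{4s+2d},\qquad\theta=\frac{\kappa}{32s},\qquad\theta_0=\frac\theta3,$$
and
$$\gamma=N^{1/2-\kappa},\qquad\rho=N^{-\theta},\qquad h=\rho^2,\qquad L=\lceil12/\kappa\rceil R.$$
Then $\kappa\le1/8$ and $h^{-2s}=N^{\kappa/8}$.

Apply Lemma 4 with an integer $q\ge2\nu$ such that $\theta(q+1)>a+2$. In Steps 1–4, constants may also depend on $a$. By (5) and the uniform continuity of $\phi$ on bounded sets, there is $c_1>0$ such that, for large $N$, every active pair satisfies
$$\int k(h(z-z'))\,d\mu(z')\ge\tfrac12\eta h^{2\nu}\qquad\text{whenever }|z|\le c_1.\tag{6}$$

*Step 1: deleted instances are nearly tied.* For $j\in S$, expanding the square shows that
$$-\Delta_j(S)=\frac{2\,[k*(\xi_S+P)](x_j)}{(|S|-1)^2}+\text{a term independent of }j.$$
Put $u_t=k*(\xi_{S_{t-1}}+P)$. For linearized scores, put $u_t=k*\xi_{S_{t-1}}$ instead. In both cases, round $t$ deletes the instances with the largest values of $u_t(x_j)$ plus independent Laplace noise. The scale of this noise depends only on $|S_{t-1}|$ and lies between $cN^{2-a}$ and $1$.

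With probability $1-o(1)$, we have $E(S_0)\le\ln^2N/N$ and all $|\zeta_{t,j}|\le\ln^2N$. On this event, every admissible schedule has $\|\xi_{S_t}\|\le\sqrt N\ln N$ for all $t$.

If a subcube of side $\ell$ contains no instance of $S_t$, testing with a nonnegative bump gives $E(S_t)\ge c\ell^{2s+d}$. Thus some instance surviving round $t$ lies within $C(\ln^2N/N)^{1/(2s+d)}$ of a maximizer of $u_t$ on $[0,1]^d$. By (4),
$$|u_t(x)-u_t(y)|\le(\|\xi_{S_{t-1}}\|+1)\|\delta_x-\delta_y\|\le C\sqrt N\ln N\,|x-y|^{\min\{\nu,1/2\}}.$$
Every instance $j$ deleted in round $t$ outranks this survivor. For large $N$, it follows that
$$u_t(x_j)\ge\max_{[0,1]^d}u_t-\gamma.\tag{7}$$

*Step 2: certificates.* Fix a set $\mathcal Y\subset[0,1]^d$ of at most $Ch^{-d}$ points such that the closed balls $B_y$ of radius $c_1h$ around them cover $[0,1]^d$.

For a given run, define regions $U_t$ and sets of *sites* $Y_t$ as follows. Let $U_0$ be the boundary of the unit cube. Consider the points $y\in\mathcal Y$ at distance at least $\rho$ from $U_{t-1}$ for which $B_y$ contains an instance deleted in round $t$. Let $Y_t$ be a maximal $\rho$-separated subset of them. Let $U_t$ be the $2\rho$-neighborhood of $U_{t-1}\cup Y_t$.

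All sites are mutually $\rho$-separated, and the instances deleted in round $t$ lie in $U_t$. By (7),
$$\text{the numbers }V_y=\max_{B_y}u_t,\ y\in Y_t,\text{ differ pairwise by at most }\gamma.\tag{8}$$

Suppose that an admissible run has at least $L$ sites. Stop at the round $T$ in which this first happens, and discard sites of that round until exactly $L$ remain. Call $(m_1,\dots,m_{T-1},Y_1,\dots,Y_T)$ its *certificate*. A certificate determines the regions $U_t$. The number of possible certificates is at most
$$N^R(R|\mathcal Y|)^L\le N^{R+\kappa L/4}.\tag{9}$$

For a fixed certificate, let $\mathcal A$ be the event that, under its schedule, the deletions of round $t$ lie in $U_t$ for all $t<T$, and (8) holds for all $t\le T$. We now bound $\Pr(\mathcal A)$, without conditioning on the event of Step 1.

*Step 3: local coins.* The cubes $Q_y=y+h[-\frac12,\frac12]^d$ around the sites are disjoint and lie in the unit cube. Reveal which instances fall in each $Q_y$, and group them by index into $p$-tuples. Generate each tuple by a rescaled independent copy of Lemma 4.

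Condition on all the pairs $\boldsymbol z^\pm$ and on the positions of all ungrouped instances. Only the fair coins and the Laplace noise remain random. By Chernoff bounds, except with probability $2Le^{-cNh^d}$, every site has at least $cNh^d$ active coins. Assume that this holds.

For sites whose instances have not yet been deleted, the coins have two properties.

- **Near effect.** By (6), changing an active coin of $y$ from $-$ to $+$ raises $u_t$ everywhere on $B_y$ by at least $\frac12\eta h^{2\nu}$.
- **Far effect.** Changing any coins of these sites alters $u_t$ by at most $CN(h/\rho)^{q+1}\le N^{-a-1}$ at points at distance at least $\rho/2$ from all changed sites. This follows from Taylor's theorem, the matching moments, and (4).

*Step 4: probability of a certificate.* Let $\omega_t$ collect the coins of the sites in $Y_t$, and let $D_t$ be the index set deleted in round $t$. Sites of rounds after $t$ are at distance at least $\rho$ from $U_t$. On $\mathcal A$, the set $D_t$ therefore contains none of their instances. We consider only sequences $D_1,\dots,D_{T-1}$ with this property.

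Let $p_t(D_t\mid\omega_{\le t},D_{<t})$ be the probability, over the noise of round $t$, that $D_t$ consists of the top $m_t$ remaining instances *within $U_t$*, after all coins of later rounds are reset to $-$. Set it to zero if fewer than $m_t$ instances remain there. Then $\sum_{D_t}p_t\le1$.

Resetting those coins does not change which instances lie in $U_t$, or their positions. By the far effect, it shifts each of their at most $N$ values of $u_t$ by at most $N^{-a-1}$. The joint density of their noisy values thus changes by a factor of at most
$$\exp\!\Big(\frac{N\cdot N^{-a-1}}{cN^{2-a}}\Big)\le e^{1/N}.$$
A top set that lies in $U_t$ is also the top set within $U_t$. So, given all coins and $D_{<t}$, the probability that round $t$ deletes $D_t$ and that $D_t$ lies in $U_t$ is at most $e^{1/N}p_t$.

For $y\in Y_t$, let $\widetilde V_y$ be the value of $V_y$ after resetting the coins of all *other* sites of rounds $t,\dots,T$. Let $I_t(\omega_{\le t},D_{<t})$ indicate that these numbers differ pairwise by at most $2\gamma$. By the far effect, (8) implies $I_t=1$.

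Given $\omega_{<t}$ and $D_{<t}$, each $\widetilde V_y$ depends only on the coins of $y$. These variables are therefore independent. By the near effect, the settings of the active coins for which $\widetilde V_y$ lies in a given half-open interval of length $\frac12\eta h^{2\nu}$ form an antichain. Sperner's theorem states that an antichain in $\{-,+\}^n$ has at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ elements. Thus $\widetilde V_y$ lies in any given interval of length $4\gamma$ with probability at most
$$C(\gamma h^{-2\nu}+1)(Nh^d)^{-1/2}\le N^{-\kappa/2}.$$
Conditioning on the value at one site gives
$$\mathbb E_{\omega_t}I_t\le N^{-\kappa(|Y_t|-1)/2}.$$
This also holds trivially when $Y_t$ is empty.

Under the conditioning of Step 3, we obtain
$$\Pr(\mathcal A)\le e\,\mathbb E_\omega\sum_{D_1,\dots,D_{T-1}}\ \prod_{t\le T}I_t\prod_{t<T}p_t\ \le\ e\,N^{-\kappa(L-R)/2}.$$
For the last inequality, eliminate the variables in the order $\omega_T,D_{T-1},\omega_{T-1},\dots,D_1,\omega_1$. At each stage only one remaining factor depends on the variable being eliminated, and its bound is uniform in the others.

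By (9), the probability that $\mathcal A$ occurs for some certificate is at most
$$N^{R+\kappa L/4}\Big(eN^{-\kappa(L-R)/2}+2Le^{-cNh^d}\Big)=o(1).$$
Here we used $\kappa L\ge12R$, $Nh^d\ge N^{1-\kappa/8}$, and $R\le N^{\theta_0}$. Consequently, with probability $1-o(1)$, every admissible run has fewer than $L$ sites.

*Step 5: the remaining error.* On this event, all deleted instances lie within $2R\rho$ of the boundary or of one of fewer than $L$ points. Take a grid of $K=g^d$ cubes with $g=\lceil C_2R^{1/d}\rceil$, where $C_2$ is a large constant depending only on $d$ and $s$. Since $R^2\rho\le N^{-\theta/3}$, we have $2R\rho<1/g$ for large $N$. The number of cubes that lose any instance is then at most
$$2dg^{d-1}+3^dL\le K/2.$$
Lemma 2, with failure probability $\delta/2$, gives $E(S_R)\ge c_\delta N^{-1}R^{-\beta}$ for all admissible schedules simultaneously.

Finally, let $R=1$. Then $T=1$ and no factor $p_t$ occurs, so the noise is used only through the bound on its size in Step 1. The schedule $m_1=0$ is admissible, which gives $E(S_0)\ge c_\delta/N$. An inadmissible schedule has $E(S_1)>E(S_0)$, so it satisfies the bound as well. ∎
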